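# How Many Clusters Does Conflict-Free Collaborative Alignment Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative preference alignment divides users into clusters and averages their updates within each cluster. The average can move a member away from its preferred trade-off, and existing methods guard against this by grouping similar users under a preset cluster budget. This leaves a basic question: **how many clusters are needed for every user to benefit from its own cluster's average?** We determine the worst case for one round of aggregation, in any dimension and without a similarity assumption. Suppose each of $n$ users sends a unit update that lies within angle $\theta<\pi/2$ of the gradients it needs to descend. Then $\Theta(\log n+n\theta^2)$ clusters are necessary and sufficient. We also find the exact leading constant when the second term dominates. The number is asymptotic to $n/(\lceil\cot^2(\theta/2)\rceil-1)$ for fixed $\theta>0$, and to $n\theta^2/4$ as $\theta\to0$. Arbitrary conflict between users therefore costs only logarithmically many clusters, while conflict within users makes the cost linear. The lower bounds are attained by the controlled-ascent update with two objectives and identical preferences.

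## 1 Introduction

Users of a language model weigh objectives such as helpfulness and harmlessness differently, and few have enough feedback to train an aligner alone. Approximate Pareto Optimality (APO; Yang, Yuan and Yang, 2026) trains one initialization per cluster of such clients. It distinguishes *intra-client* conflict, between one client's objectives, from *inter-client* conflict, between different clients' updates. A linear program with controlled ascent handles the first, and clustering handles the second.

The purpose of the clustering is to make each cluster's average a *simultaneous balancing direction*: a small step against it brings every member closer to its preference ray. APO proves that this holds when the members' updates are close enough to their average. It fixes the number of clusters in advance, and does not show that a suitable partition of that size exists. Singleton clusters avoid all interference, but they also end the collaboration. We therefore ask: **what is the smallest cluster budget that always allows plain averaging to help every client?**

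The two kinds of conflict enter the answer very differently. Let $\theta$ bound the angle by which a client's update deviates from its own steepest balancing direction, for instance to protect another objective. When $\theta=0$, at most $\log_2 n+5$ clusters suffice for any $n$ unit updates, even if every pair has a negative inner product. For any fixed $\theta>0$, there are populations in which every conflict-free cluster has bounded size.

Our contributions are as follows. **1)** We construct conflict-free partitions with $O(\log n+n\theta^2)$ clusters, in polynomial time for unit updates, and extend the bound to unequal weights. **2)** We prove matching lower bounds. With a budget of smaller order, every partition may fail to help almost every client. **3)** We determine the exact constant of the linear term, both when the server knows the balancing directions and when it sees only the updates. For small $\theta$ these constants differ by a factor of four. **4)** For clients with shared objectives, we show that controlled ascent needs two clusters for two objectives, but can need $n$ for three.

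## 2 Related Work

**Gradient Conflict and Client Grouping.** MGDA (Désidéri, 2012) and EPO search (Mahapatra and Rajan, 2020) resolve conflicts among one learner's objectives. CRAFT (Wang, Liu and Thuerey, 2026) uses our sign criterion across clients, but enforces it by changing the aggregate. Clustered federated learning groups similar clients (Sattler, Müller and Samek, 2021), and Choi and Kim (2026) split datasets along principal conflict axes. Patapati and Noronha (2025) colour a pairwise conflict graph with at most $\Delta+1$ colours, where $\Delta$ is its maximum degree. Excluding all negative pairs requires $n$ groups for the vertices of a regular simplex. We keep the given averaging weights and allow conflicting pairs to share a cluster.

**Vector Partitions and Coalitions.** The closest earlier bound we know comes from vector partitioning (Newman, 2006). A partition that maximizes the total squared norm of its cluster sums, with as few clusters as possible, has pairwise obtuse sums. It therefore has at most $r+1$ clusters in dimension $r$. The same objective is the potential for Nash stability in symmetric additive hedonic games (Bogomolnaia and Jackson, 2002), and its maximizer is conflict-free when $\theta=0$. This bound is vacuous for linearly independent updates, and the maximizer can consist of $n$ singletons. We borrow the idea of obtuse cluster sums. To our knowledge, the dimension-free bounds and the dependence on $\theta$ are new. Our proof of the exact constant adapts the energy increment of Frieze and Kannan (1999) and the random-submatrix method of Rudelson and Vershynin (2007).

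## 3 Methodology

We state the problem geometrically, construct the clusters, and then show that their number is optimal. Proofs are in Appendix A.

### 3.1 Preliminaries and Problem Setup

Fix a shared parameter $w$. Client $i\in[n]$ has positive losses $l_i^{(1)},\dots,l_i^{(m)}$, whose gradients $g_i^{(j)}$ form the columns of $G_i$. It also has a positive preference vector $\lambda_i$ summing to one. Following APO, set

$$
\hat l_i^{(j)}=\frac{\lambda_i^{(j)}l_i^{(j)}}{\sum_{j'}\lambda_i^{(j')}l_i^{(j')}},\qquad
\beta_i=\sum_j\hat l_i^{(j)}\ln\big(m\hat l_i^{(j)}\big),\qquad
A_i^{(j)}=\lambda_i^{(j)}\Big(\ln\big(m\hat l_i^{(j)}\big)-\beta_i\Big).
$$

The balancing direction $d_{\mathrm{bal},i}=G_iA_i$ is a positive multiple of $\nabla\beta_i$.

Let $J^*$ be the set of bottleneck objectives, those maximizing $\lambda_i^{(j)}l_i^{(j)}$, and let $J=\{j:\langle d_{\mathrm{bal},i},g_i^{(j)}\rangle>0\}$. When $\beta_i>0$, the controlled-ascent update $d_i$ solves

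$$
\max_{d\in\operatorname{conv}\{g_i^{(j)}\}}\langle d,d_{\mathrm{bal},i}\rangle
\quad\text{s.t.}\quad
\begin{cases}
\langle d,g_i^{(j)}\rangle\ge0,& j\in J^*,\\[2pt]
\langle d,g_i^{(j)}\rangle\ge\mathbb 1_{J\ne\emptyset}\,\langle d_{\mathrm{bal},i},g_i^{(j)}\rangle,& j\notin J\cup J^*.
\end{cases}
\tag{1}
$$

Our upper bounds allow any nonzero updates $d_i$ and aggregation weights $\rho_i>0$. Put $v_i=\rho_id_i$, rescaled by a common factor so that $\min_i\|v_i\|=1$. For $C\subseteq[n]$, write

$$
S_C=\sum_{i\in C}v_i,\qquad W(C)=\sum_{i\in C}\|v_i\|,\qquad M=W([n]).
$$

The federated average of $C$ is a positive multiple of $S_C$. A population is *normalized* if every $\|v_i\|=1$, in which case $M=n$.

**Definition 3.1 (Conflict-free cluster).** Each client has a set $H_i$ of at most $p$ nonzero vectors, called its *requirements*. A cluster $C$ *serves* its member $i$ if $\langle S_C,h\rangle>0$ for all $h\in H_i$. It is *conflict-free* if it serves every member. The population has *conflict angle* at most $\theta$ if $\angle(v_i,h)\le\theta$ for all $i$ and all $h\in H_i$.

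Taking $H_i=\{d_{\mathrm{bal},i}\}$ gives APO's simultaneous balancing condition. Taking $H_i=\{g_i^{(1)},\dots,g_i^{(m)}\}$ asks that a small step decrease every loss of every member.

We assume $\theta<\pi/2$, so that each client is served when alone, and write $\sigma=\sin\theta$. Call $C$ *$\theta$-robust* if

$$
\langle v_i,S_C\rangle>\sigma\|v_i\|\,\|S_C\|\qquad\text{for all }i\in C.
\tag{2}
$$

This says $\angle(v_i,S_C)<\pi/2-\theta$. A robust cluster is therefore conflict-free for every choice of requirements with conflict angle at most $\theta$. This is the guarantee available to a server that sees only the updates.

Let $b_p(n,\theta)$ be the least budget that allows a conflict-free partition of every normalized population with conflict angle at most $\theta$. Define $b_{\mathrm{rob}}(n,\theta)$ in the same way for robust partitions. Then $b_p\le b_{\mathrm{rob}}$.

### 3.2 Constructing Clusters: Penalized Sums

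We score a set of clients by

$$
f(C)=\|S_C\|-\sigma W(C).
$$

**Greedy clustering.** Among the unassigned clients, choose an inclusion-minimal maximizer of $f$ and make it a cluster. Repeat until every client is assigned.

**Merge and prune.** This variant avoids exact maximization. Start from singletons, and repeat the following while some two clusters satisfy $f(C\cup C')\ge\frac54\max\{f(C),f(C')\}$.

1. Merge the two clusters.
2. While removing some member of the merged cluster does not lower its score, move that member to a singleton.

Both procedures use only $\theta$ and the Gram matrix of the weighted updates.

**Theorem 3.2 (Few clusters suffice).** Let $v_1,\dots,v_n$ be arbitrary vectors with $\min_i\|v_i\|=1$.

(a) Greedy clustering produces at most $9\log_2(4M)+128\,n\sin^2\theta$ clusters, all $\theta$-robust.

(b) Merge and prune stops after at most $3M^4$ merges. It produces $O(\log(2M)+n\theta^2)$ clusters, all $\theta$-robust.

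(c) If $\theta=0$ and the vectors span $r$ dimensions, greedy clustering produces at most $\min\{r+1,\ \log_2M+5\}$ clusters. Each cluster satisfies

$$
\langle v_i,S_C\rangle>\tfrac12\|v_i\|^2\qquad\text{for all }i\in C.
\tag{3}
$$

Part (a) also turns a budget into a margin. If $18\log_2(4M)\le b\le n$, then $b$ clusters give every update a cosine greater than $\frac1{16}\sqrt{b/n}$ with its cluster's average.

### 3.3 Theoretical Guarantees: From the Optimal Order to the Exact Constant

**Theorem 3.3 (Lower bounds).** The following populations exist, each with one requirement per client.

(a) A normalized population with $\theta=0$ in which every cluster serves at most $(2+o(1))\,n/\log_9n$ of its members.

(b) For each $\theta\in(0,\pi/2)$, a normalized population with conflict angle $\theta$ in which every cluster serves fewer than $\cot^2(\theta/2)$ of its members. This remains true under arbitrary nonnegative aggregation weights.

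(c) For each $L$, a population of $L$ clients with $\theta=0$ and $M=(3^L-1)/2$ in which only singletons are conflict-free. There is also one with $M=2^L-1$ in which only singletons satisfy (3).

All of these arise from (1) with $H_i=\{d_{\mathrm{bal},i}\}$, two smooth convex losses per client, and identical preferences and loss values at $w$.

In particular, all clients in these examples have the same bottleneck ordering and the same adjustment vector, the two statistics by which APO clusters. Part (c) shows that $\log_2M+5$ is optimal for (3) up to an additive constant.

**Corollary 3.4 (Optimal cluster budget).** For $n\ge2$, with absolute implied constants,

$$
b_p(n,\theta)=\Theta(\log n+n\theta^2),\qquad b_{\mathrm{rob}}(n,\theta)=\Theta(\log n+n\theta^2).
$$

With a budget $b\ge2$, the fraction of a normalized population that can be served in the worst case is

$$
\Theta\Big(\min\Big\{1,\ \frac{b}{\log n+n\theta^2}\Big\}\Big).
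$$

If the norms $\|v_i\|$ may range over $[1,R]$, the optimal budget is $\Theta(\min\{n,\ \log(nR)+n\theta^2\})$.

Our main result shows that the population in Theorem 3.3(b) is asymptotically the worst one.

**Theorem 3.5 (Exact constant).** For every $\epsilon\in(0,\frac12)$ and $p\ge1$ there is $K=K(\epsilon,p)$ with the following property. For all $n$ and all $\theta\in(0,\pi/2)$, the quantity

$$
\frac{(1+\epsilon)\,n}{\max\{1,\lfloor(1-\epsilon)\kappa\rfloor\}}+18\log_2(4n)+K
\tag{4}
$$

bounds $b_p(n,\theta)$ when $\kappa=\cot^2(\theta/2)$, and bounds $b_{\mathrm{rob}}(n,\theta)$ when $\kappa=1/\sin^2\theta$. Consequently, for fixed $p$ and $n\to\infty$, the following values are correct up to a factor $1+o(1)$.

| Regime | $b_p(n,\theta)$ | $b_{\mathrm{rob}}(n,\theta)$ |
|---|---|---|
| $\theta>0$ fixed | $n/(\lceil\cot^2(\theta/2)\rceil-1)$ | $n/(\lceil1/\sin^2\theta\rceil-1)$ |
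| $\theta\to0$ and $n\theta^2/\log n\to\infty$ | $n\theta^2/4$ | $n\theta^2$ |

For example, at $\theta=45^\circ$ the optimal budget is $(1+o(1))\,n/5$. From $\theta=\arccos\frac13$ onward, there are populations in which only singletons are conflict-free.

The lower bound for $b_{\mathrm{rob}}$ holds even if the server may replace each average by any direction. In these regimes, no aggregation rule that sees only the updates improves asymptotically on the worst-case budget of plain averaging.

**Remark 3.6 (Other local rules).** The linear term is not special to (1). Consider any local rule that commutes with orthogonal transformations, such as MGDA. Take a client whose update makes angle $\theta\in(0,\pi/2)$ with one of its requirements. In sufficiently high dimension, rotated copies of this client reproduce the population of Theorem 3.3(b). A client with two nonparallel requirements cannot achieve $\theta=0$.

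## 4 Case Study: Clients with Shared Objectives

APO also analyzes the idealization in which all clients have the same loss functions and differ only in preference. The updates then span at most $m$ dimensions. Even here, the local rule can decide whether a bounded budget exists.

**Proposition 4.1.** Suppose all clients share $l(w)$ and $G$, and let $H_i=\{d_{\mathrm{bal},i}\}$. Suppose also that each client is served when alone.

(a) If $d_i=d_{\mathrm{bal},i}$, then $m$ conflict-free clusters suffice for any aggregation weights, and $m$ can be necessary.

(b) If $d_i$ solves (1) and $m=2$, then two clusters suffice.

(c) If $d_i$ solves (1) and $m=3$, then $n$ clusters can be necessary. This occurs with equal weights, one bottleneck ordering, one set of active constraints, and arbitrarily close preferences.

Part (c) is consistent with APO's balancing theorem, whose sufficient condition fails on this example. It shows that closeness of preferences cannot replace that condition.

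## 5 Conclusion

The worst-case budget for conflict-free averaging is $\Theta(\log n+n\theta^2)$, and we have determined its leading constant whenever the second term dominates. These are first-order guarantees for a single round. They do not imply that a frozen partition stays conflict-free during training, and we report no experiments. The constant $K$ in (4) is very large, and the leading constant of $b_p(n,0)$ remains open.

## A Proofs

### A.1 Upper Bounds

Call a nonempty set $C$ *pruned* if $f(C\setminus\{i\})<f(C)$ for every $i\in C$. Singletons are pruned, because $f(\{i\})\ge1-\sigma>0=f(\emptyset)$. Both procedures output only pruned clusters. Call $C$ *$\delta$-light* if $\sigma W(C)\le\delta\|S_C\|$.

**Lemma A.1.** Every pruned set $C$ satisfies (2), (3) and $2^{-1/2}<\|S_C\|\le M$. A disjoint family contains at most $2n\sigma^2/\delta^2$ pruned sets that are not $\delta$-light.

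*Proof.* Write $S=S_C$. For $i\in C$, being pruned gives $\|S-v_i\|<\|S\|-\sigma\|v_i\|$, so $S\neq0$. Combining this with $\|S-v_i\|\ge\|S\|-\langle v_i,S\rangle/\|S\|$ gives (2). Squaring $\|S-v_i\|<\|S\|$ gives (3). Summing (3) over $C$,

$$
\|S\|^2>\frac12\sum_{i\in C}\|v_i\|^2\ge\frac{W(C)^2}{2|C|}.
$$

Hence $\|S\|>2^{-1/2}$. If $C$ is not $\delta$-light, the same inequality gives $2\sigma^2|C|>\delta^2$, and the count follows. ∎

We also use a standard fact. For an integer $q\ge1$, at most $q$ unit vectors can have pairwise inner products below $-1/q$, since the sum of $q+1$ of them would have negative squared norm.

**Lemma A.2.** At most $9\log_2(4M)$ greedy clusters are $\frac18$-light.

*Proof.* Let $C_1,C_2,\dots$ be the clusters in order of selection. Write $S_{C_t}=y_tu_t$ with $y_t>0$ and $\|u_t\|=1$. For $s<t$, the set $C_s\cup C_t$ was available at step $s$. Thus $f(C_s\cup C_t)\le f(C_s)$, that is,

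$$
\|y_su_s+y_tu_t\|\le y_s+\sigma W(C_t).
$$

If $C_t$ is $\delta$-light, squaring gives

$$
\langle u_s,u_t\rangle\le\delta-\frac{1-\delta^2}{2}\cdot\frac{y_t}{y_s}.
\tag{5}
$$

Take $\delta=\frac18$. If $y_s$ and $y_t$ lie in the same interval $(2^{j-1},2^j]$, the right side is at most $-\frac{31}{256}<-\frac19$. Each interval therefore contains the norms of at most nine light clusters. By Lemma A.1, only $j=0,\dots,\lceil\log_2M\rceil$ occur. ∎

**Proof of Theorem 3.2.** Part (a) follows from Lemmas A.1 and A.2 with $\delta=\frac18$.

*Part (b).* Every cluster always has score at least $1-\sigma$, and the scores sum to at most $(1-\sigma)M$. Hence $\sum_Cf(C)^4\le(1-\sigma)^4M^4$. A merge raises this potential by at least $((5/4)^4-2)(1-\sigma)^4>(1-\sigma)^4/3$, and pruning does not lower it. So there are at most $3M^4$ merges.

At termination, consider two $0.01$-light clusters whose sums have norms $y\ge y'\ge0.99y$. They cannot be merged, so $\|S_C+S_{C'}\|<1.27y$. The cosine between their sums is then below $(1.27^2-1-0.99^2)/2<-\frac16$. Thus each interval $[0.99y,y]$ accounts for at most six light clusters, and $O(\log(2M))$ such intervals cover all possible norms. Lemma A.1 bounds the other clusters by $O(n\sigma^2)$.

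*Part (c).* Now (5) holds with $\delta=0$ for every $s<t$. The $u_t$ are pairwise obtuse, so their number $b$ is at most $r+1$. Also $M\ge y_1\ge\dots\ge y_b\ge1$, and

$$
0\le\Big\|\sum_tu_t\Big\|^2\le b-\sum_{s<t}\frac{y_t}{y_s}.
$$

The tangent to $x\mapsto e^{-x}$ at $x=j\ln2$ gives

$$
\frac{y_{s+j}}{y_s}\ge2^{-j}\Big(1+j\ln2-\ln\frac{y_s}{y_{s+j}}\Big).
$$

Telescoping gives $\sum_s\ln(y_s/y_{s+j})\le j\ln M$. We sum over $j<b$ and then add the nonpositive terms with $j\ge b$:

$$
b\ \ge\ \sum_{j\ge1}2^{-j}\big[(b-j)(1+j\ln2)-j\ln M\big]
=b(1+2\ln2)-2-6\ln2-2\ln M.
$$

Therefore $b\le\log_2M+3+1/\ln2<\log_2M+5$. ∎

### A.2 Lower Bounds

**Proof of Theorem 3.3.** Let $u_1,\dots,u_L$ be unit vectors with $\langle u_j,u_{j'}\rangle=-3^{-|j-j'|}$ for $j\ne j'$. They exist because this Gram matrix is diagonally dominant. Let $e_0,\dots,e_n$ be orthonormal and orthogonal to all the $u_j$. In parts (a) and (c), take $H_i=\{v_i\}$.

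*Part (a).* Divide the clients into $L$ groups of size at most $\lceil n/L\rceil$. For client $i$ in group $j$, set

$$
v_i=3^{-j}u_j+\sqrt{1-9^{-j}}\;e_i.
$$

Distinct clients in group $j$ have inner product $9^{-j}$. Clients in groups $j\ne j'$ have inner product $-9^{-\max\{j,j'\}}$.

Suppose a cluster contains $x_j$ clients from group $j$. Let $j$ be the largest index of a group containing a served member $i$. Then

$$
0<\langle v_i,S_C\rangle\le1+9^{-j}\Big(x_j-\sum_{j'<j}x_{j'}\Big).
$$

The number of served members is therefore at most

$$
\sum_{j'\le j}x_{j'}<9^j+2x_j\le9^L+2\lceil n/L\rceil.
$$

For large $n$, take $L=\lfloor\log_9(n/\ln^2n)\rfloor$.

*Part (b).* Set

$$
v_i=\cos\tfrac\theta2\,e_i+\sin\tfrac\theta2\,e_0,\qquad
h_i=\cos\tfrac\theta2\,e_i-\sin\tfrac\theta2\,e_0.
$$

These are unit vectors at angle $\theta$. For nonnegative weights $x_j$ summing to one,

$$
\Big\langle h_i,\sum_jx_jv_j\Big\rangle=x_i\cos^2\tfrac\theta2-\sin^2\tfrac\theta2.
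$$

This is positive only if $x_i>\tan^2(\theta/2)$, which holds for fewer than $\cot^2(\theta/2)$ indices.

*Part (c).* Set $v_j=3^{j-1}u_j$. If $j$ is the smallest index in $C$, then $\langle v_j,S_C\rangle=(2-|C|)\|v_j\|^2$. This is nonpositive when $|C|\ge2$.

For the second population, replace the off-diagonal Gram entries by $-c\,2^{-|j-j'|}$. For fixed $L$, diagonal dominance holds for some $c>\frac12$. Set $v_j=2^{j-1}u_j$. The smallest index in a nonsingleton cluster then has $\langle v_j,S_C\rangle\le(1-c)\|v_j\|^2$, which violates (3).

*Realization by (1).* Let $d,h$ be unit vectors at an acute or zero angle, and choose $0<s<\langle d,h\rangle$. Take

$$
l(w)=(1,1),\qquad\lambda=(\tfrac23,\tfrac13),\qquad g^{(1)}=d,\qquad g^{(2)}=d-sh.
$$

Then $A=(a,-a)$ with $a>0$, so $d_{\mathrm{bal}}=as\,h$, $J=\{1,2\}$ and $J^*=\{1\}$. The point $g^{(1)}=d$ uniquely maximizes the objective of (1) over the segment, and it is feasible. Unequal norms are supplied by the weights $\rho_i$.

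Finally, $w'\mapsto\log_2(1+4^{\langle g,w'-w\rangle})$ is positive, smooth and convex, with value $1$ and gradient $g$ at $w$. This provides the required losses. ∎

**Proof of Corollary 3.4.** The budgets follow from Theorem 3.2(a), Theorem 3.3(a,b) and $\cot^2(\theta/2)\le4/\theta^2$. The same two populations bound the served fraction by $O(b/\log n)$ and $4b/(n\theta^2)$.

Conversely, if greedy clustering produces $B>b$ clusters, keep the largest $b-1$ and pool the rest. This serves a fraction at least $(b-1)/B$.

For norms in $[1,R]$, the upper bound follows from $M\le nR$ or from using singletons. For the additional lower bound, use Theorem 3.3(c) with $L=\min\{n,1+\lfloor\log_3R\rfloor\}$, padded with orthogonal unit vectors. ∎

### A.3 The Exact Constant

Here all $v_i$ are unit vectors and $\sigma>0$. Call $U\subseteq[n]$ *flat* if

$$
\|S_C\|\le\sigma|C|+32/\sigma\qquad\text{for every }C\subseteq U.
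$$

Greedy clustering will reduce the problem to a flat set. Inside a large flat set, we find updates that behave like a common mean plus mutually orthogonal deviations. In that configuration the admissible cluster size can be computed directly.

**Lemma A.3 (A regular subset).** For $\gamma\in(0,\frac18]$ there is $K_1(\gamma)$ with the following property. Every flat $U$ with $|U|\ge K_1/\sigma^2$ contains a set $V$ with $|V|\ge128/(\gamma\sigma^2)$ whose mean $\mu=S_V/|V|$ satisfies $\|\mu\|\le2\sigma$ and

$$
\frac1{|V|}\sum_{i\in V}|\langle u,v_i-\mu\rangle|\le\gamma\sigma\|u\|\qquad\text{for all }u.
\tag{6}
$$

*Proof.* Start with $V=U$. As long as $|V|\ge128/(\gamma\sigma^2)$, flatness gives $\|\mu\|\le2\sigma$.

Suppose a unit vector $u$ violates (6). Split $V$ according to whether $\langle u,v_i-\mu\rangle$ is positive. Let the two parts have proportions $\pi_\pm$ and means $\mu_\pm$. The deviations sum to zero, so each part carries half of their absolute sum. Together with flatness, this gives

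$$
\frac{\gamma\sigma}2<\pi_\pm\|\mu_\pm-\mu\|\le3\sigma\pi_\pm+\frac{\gamma\sigma}4.
$$

Hence $\pi_\pm>\gamma/12$. By Jensen's inequality,

$$
\sum_\pm\pi_\pm\|\mu_\pm\|^2=\|\mu\|^2+\sum_\pm\pi_\pm\|\mu_\pm-\mu\|^2>\|\mu\|^2+\gamma^2\sigma^2.
$$

Replace $V$ by the part whose mean has the larger norm, and repeat.

Put $T=\lceil4/\gamma^2\rceil$ and $K_1=(128/\gamma)(12/\gamma)^T$. After $T$ replacements the size condition would still hold, but we would have $\|\mu\|>2\sigma$. So the process stops earlier, at a set satisfying (6). ∎

The next lemma uses symmetrization and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) in the following form. Let $z_s$ be i.i.d. bounded vectors, $\xi_s$ independent uniform signs, $Y$ a finite set, and $\phi$ a $1$-Lipschitz function. Then

$$
\mathbb E\max_{y\in Y}\sum_s\big[\phi(\langle z_s,y\rangle)-\mathbb E\phi(\langle z_s,y\rangle)\big]
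\le2\,\mathbb E\max_{y\in Y}\Big\langle\sum_s\xi_sz_s,\ y\Big\rangle.
\tag{7}
$$

**Lemma A.4 (Sampling).** Let $V$ be as in Lemma A.3 and let $1\le k_0\le4/\sigma^2$. Draw $i_1,\dots,i_{k_0}$ independently and uniformly from $V$, and put $z_s=v_{i_s}-\mu$. Define

$$
\mathcal E(I)=\sum_{s,t\in I,\ s\ne t}\langle z_s,z_t\rangle,\qquad D=\max_{I\subseteq[k_0]}|\mathcal E(I)|,
$$

where the sum is over ordered pairs. Then $\mathbb ED\le48\gamma k_0$.

*Proof.* Write $z(I)=\sum_{s\in I}z_s$ and $\chi=\mathbb ED/k_0$. For a uniformly random $T\subseteq[k_0]$,

$$
\mathcal E(I)=4\,\mathbb E_T\langle z(I\cap T),z(I\setminus T)\rangle.
$$

Hence $D\le4\,\mathbb E_TX_T$, where

$$
X_T=\max_{y\in Y_T}\sum_{s\in T}|\langle z_s,y\rangle|,\qquad Y_T=\{z(I):I\subseteq[k_0]\setminus T\}.
$$

Fix $T$ and put $\omega=\sum_{s\in T}\xi_sz_s$. Condition on $(z_t)_{t\notin T}$, apply (6) and (7) with $\phi=|\cdot|$, and then take the full expectation:

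$$
\mathbb EX_T\le k_0\gamma\sigma\,\mathbb E\max_{y\in Y_T}\|y\|+2\sum_{t\notin T}\mathbb E|\langle\omega,z_t\rangle|.
$$

For the first term, $\mathbb E\|z_s\|^2\le1$ and $\|z(I)\|^2\le\sum_s\|z_s\|^2+D$. So $\mathbb E\max_y\|y\|\le\sqrt{k_0(1+\chi)}$.

For the second term, $\omega$ is independent of $z_t$ when $t\notin T$. So (6) gives $\mathbb E|\langle\omega,z_t\rangle|\le\gamma\sigma\,\mathbb E\|\omega\|\le\gamma\sigma\sqrt{k_0}$.

Since $\sigma\sqrt{k_0}\le2$ and $\gamma\le\frac18$,

$$
\chi\le8\gamma\sqrt{1+\chi}+16\gamma\le24\gamma+\chi/2.
$$

Thus $\chi\le48\gamma$. ∎

**Lemma A.5 (Extracting one cluster).** Let $\kappa$ be either value in Theorem 3.5, and suppose $k_0=\lfloor(1-\epsilon)\kappa\rfloor\ge2$. Set

$$
\zeta=(\epsilon/100)^2,\qquad\gamma=\frac{\zeta^2}{51+4p}.
$$

Every flat $U$ with $|U|\ge K_1(\gamma)/\sigma^2$ contains a cluster of size at least $(1-\zeta)k_0$ that is conflict-free if $\kappa=\cot^2(\theta/2)$, and $\theta$-robust if $\kappa=1/\sigma^2$.

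*Proof.* Since $\cot(\theta/2)=(1+\cos\theta)/\sigma$, both cases have $k_0\le4/\sigma^2$. Take $V$ from Lemma A.3 and sample as in Lemma A.4.

Normalize each requirement $h\in H_i$ and write $h=\cos\varphi\,v_i+\sin\varphi\,q$. Here $\varphi\in[0,\theta]$ and $q$ is a unit vector orthogonal to $v_i$, except that we take $q=0$ when $\varphi=0$. Let $Q_i$ be the set of these vectors $q$. In the robust case, take $Q_i=\emptyset$.

**Step 1 (Discard exceptional positions).** Call a position $s$ *bad* if at least one of the following holds:

- $i_s=i_t$ for some $t\ne s$;
- $|\langle\mu,z_s\rangle|>\zeta\sigma^2$;
- $\sum_{t\ne s}|\langle q,z_t\rangle|>\zeta/\sigma$ for some $q\in Q_{i_s}$.

The first event has probability at most $k_0/|V|\le\gamma/\zeta$. By (6) and Markov's inequality, the second has probability at most $2\gamma/\zeta$. The same argument, conditional on $i_s$, bounds the third by $4p\gamma/\zeta$.

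By Lemma A.4, the expectation of $\#\{\text{bad positions}\}+D/\zeta$ is at most $(51+4p)\gamma k_0/\zeta=\zeta k_0$. Fix a sample for which

$$
\#\{\text{bad positions}\}+D/\zeta\le\zeta k_0.
\tag{8}
$$

**Step 2 (Control every row).** Let $I_0$ be the set of positions that are not bad. Choose $I\subseteq I_0$ maximizing $\mathcal E(I)+2\zeta|I|$, and put $k=|I|$.

Comparing $I$ with $I_0$ gives $|I_0\setminus I|\le D/\zeta$. By (8), $k\ge(1-\zeta)k_0$ and $D\le\zeta^2k_0\le\zeta k$. Comparing $I$ with $I\setminus\{s\}$ gives

$$
\sum_{t\in I\setminus\{s\}}\langle z_s,z_t\rangle\ge-\zeta\qquad\text{for every }s\in I.
$$

Let $C=\{i_s:s\in I\}$, which has $k$ distinct members. Put $a=\|\mu\|^2$ and $x=1+(k-1)a\ge1$. For distinct $s,t\in I$,

$$
\langle v_{i_s},v_{i_t}\rangle=a+\langle\mu,z_s\rangle+\langle\mu,z_t\rangle+\langle z_s,z_t\rangle.
$$

Summing, and using $k\sigma^2\le4$, we obtain

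$$
\langle v_i,S_C\rangle\ge x-9\zeta\quad\text{for all }i\in C,\qquad\|S_C\|^2\le k(x+9\zeta).
\tag{9}
$$

**Step 3 (The robust case).** Here $k\sigma^2\le1-\epsilon$. By (9), every $i\in C$ satisfies

$$
\sigma\|S_C\|\le\sqrt{(1-\epsilon)(x+9\zeta)}\le(1-\tfrac\epsilon2)x+9\zeta<x-9\zeta\le\langle v_i,S_C\rangle.
$$

This is (2).

**Step 4 (The conflict-free case).** Fix $i=i_s\in C$ and $q\in Q_i$. We have $\langle v_i,\mu\rangle=a+\langle z_s,\mu\rangle$ and $a\le4\sigma^2$. Bessel's inequality gives

$$
\langle q,\mu\rangle^2\le a-\langle v_i,\mu\rangle^2\le a(1-a)+8\zeta\sigma^4.
$$

Also, $x=(1-a)+ka\ge2\sqrt{ka(1-a)}$. Since $q\perp v_i$ and $s$ is not bad,

$$
|\langle q,S_C\rangle|\le(k-1)|\langle q,\mu\rangle|+\frac\zeta\sigma
\le\frac{k-1}{2\sqrt k}\,x+12\sqrt\zeta+\frac\zeta\sigma.
$$

Now $\kappa=\cot^2(\theta/2)\ge2$, so $\cos\theta\ge\frac13$ and $\tan\theta\le3\sigma$. Moreover, $\tan\theta=2\sqrt\kappa/(\kappa-1)$ and $k\le(1-\epsilon)\kappa$. Therefore

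$$
\tan\theta\cdot\frac{k-1}{2\sqrt k}=\sqrt{\frac\kappa k}\cdot\frac{k-1}{\kappa-1}\le\sqrt{\frac k\kappa}\le1-\frac\epsilon2.
$$

Using $48\sqrt\zeta<\epsilon/2$ and (9),

$$
\tan\theta\,|\langle q,S_C\rangle|\le(1-\tfrac\epsilon2)x+39\sqrt\zeta<x-9\zeta\le\langle v_i,S_C\rangle.
$$

Since $\varphi\le\theta$, this gives $\langle h,S_C\rangle>0$ for every $h\in H_i$. ∎

**Proof of Theorem 3.5.** Put $k_0=\lfloor(1-\epsilon)\kappa\rfloor$. If $k_0\le1$, use singletons. Otherwise form clusters in three stages.

1. Run greedy clustering while the maximum score exceeds $32/\sigma$. The selected clusters are robust. Any of them with $|C|\le4/\sigma^2$ has $\sigma|C|\le4/\sigma<\|S_C\|/8$, so it is $\frac18$-light. By Lemma A.2, there are at most $9\log_2(4n)$ such clusters. Every other selected cluster has more than $k_0$ members.

2. The remaining set is flat, and so are its subsets. Remove clusters by Lemma A.5 until fewer than $K_1/\sigma^2$ clients remain. Each has at least $(1-\zeta)k_0\ge k_0/(1+\epsilon)$ members.

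3. Apply Theorem 3.2(a) to the clients that remain. This adds at most $9\log_2(4n)+128K_1$ robust clusters.

This proves (4) with $K=128K_1$.

For the lower bounds, Theorem 3.3(b) gives $b_p\ge n/(\lceil\cot^2(\theta/2)\rceil-1)$. For the robust case, take orthonormal updates. By Bessel's inequality, any nonzero direction has cosine greater than $\sigma$ with fewer than $1/\sigma^2$ of them. Hence $b_{\mathrm{rob}}\ge n/(\lceil1/\sigma^2\rceil-1)$, whatever direction each cluster uses.

For fixed $\theta$ and sufficiently small $\epsilon$, we have $\lfloor(1-\epsilon)\kappa\rfloor=\lceil\kappa\rceil-1$. As $\theta\to0$, the two values of $\kappa$ are asymptotic to $4/\theta^2$ and $1/\theta^2$. Letting $n\to\infty$ and then $\epsilon\to0$ in (4) gives both rows of the table. ∎
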